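# Composition Laws for Networked Decisions: Mixed Ages, Unequal Rates, and the Cost of Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in a network hears from nearby nodes sooner than from distant ones, and some features of its environment change faster than others. Can the value of its information still be computed from the value of fresh views? For quadratic teams, the composition law of Marschak–Radner and Moeller–Krishnamachari does this when all readings share one timestamp and one decay rate. We remove both restrictions. If each reading decays at its own rate and is driven by innovations independent of the past, we obtain an exact law for every matrix of ages. It allows coupled costs, spatial dependence, non-Gaussian states, and nonlinear rules. With one coherence time $T$, regret is the average of fresh regrets at an exponentially distributed age of mean $T/2$. For Gaussian states whose independent Ornstein–Uhlenbeck modes have rates within a ratio $\kappa$, an explicit rule is within the sharp factor $(1+\kappa)^2/(4\kappa)$ of optimal. Regret also never exceeds $1.21$ times the common-rate value at the fastest rate, whatever $\kappa$ is. Finally, in the Gaussian model on a line with an even, unimodal decision kernel, the best synchronized snapshot obtains at least $1/e$ of the achievable gain. This constant is sharp, although the snapshot's regret can exceed the minimum by an unbounded factor.

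## 1 Introduction

A server knows its own queue now, its neighbors' queues a moment ago, and distant queues later still. Total demand may drift slowly while imbalances between servers fade quickly. An information architecture for such a system therefore involves many ages and many time scales.

Moeller and Krishnamachari [1] study the case of one age and one time scale. Their composition theorem [1, Theorem 1] builds on Marschak and Radner [2, Ch. 7]. It states that a synchronized snapshot of age $s$ has regret

$$
(1-e^{-2s/T})R_\infty+e^{-2s/T}R_{\rm fresh}. \tag{1}
$$

Here $T$ is the coherence time, $R_\infty$ is the regret without information, and $R_{\rm fresh}$ is the regret of the same view without delay. They use (1) to choose an observation radius. They leave open mixed ages, heterogeneous rates, nonseparable covariance, and nonlinear desired actions.

**A two-sensor example.** Let $X_t,Y_t$ be jointly Gaussian signals with unit variances, correlation $c$, and common coherence time $T$. An agent wants $Y_0$. It sees $X$ immediately and $Y$ after a delay $s$. Using $X_0$ alone gives mean squared error $1-c^2$, and using the old pair gives $1-e^{-2s/T}$. The estimate

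$$
cX_0+e^{-s/T}(Y_{-s}-cX_{-s})
$$

has error $(1-c^2)(1-e^{-2s/T})$, the product of the two. It takes the fresh local estimate and adds a discounted correction for the mistake that estimate made at time $-s$. We show that this construction remains optimal for any number of coupled agents and ages.

We answer three questions.

1. **What is a mixed-age view worth?** Theorem 1 expresses the regret of every age matrix exactly through fresh regrets. It assumes innovations independent of the past and allows a different coherence time for each reading. For Gaussian states with one coherence time, we also give the optimal rule and treat nonlinear desired actions.

2. **What survives when spatial modes change at different rates?** Theorem 2 finds the exact range of a snapshot's value under a reversible linear prediction rule, and reduces to (1) at equal rates. For Gaussian sums of exponentially decaying modes, Theorem 3 gives sharp bounds for every age matrix. Theorem 4 gives an upper bound that needs neither Gaussianity nor a bound on the spread of the rates.

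3. **How much does synchronization give up?** Theorem 5 gives the sharp answer for Gaussian states with one coherence time. Theorem 6 computes the least possible regret in the line model of [1]. It also extends the radius threshold of [1, Theorem 3] from exponential kernels to all even unimodal kernels.

We use Radner's optimality condition [3] throughout. Splitting a noise history according to who has seen it is an idea from decentralized control [4]. The comparison of projections in Theorem 3 follows Cleveland [5].

Section 2 sets up the model. Sections 3 and 4 treat mixed ages and unequal rates, and Section 5 compares architectures. Sections 6–8 give numerical values, related work, and limitations. The appendices contain one analytic lemma and the extremal examples.

## 2 Model and observations

### 2.1 The target and its cost

The state $\theta_t\in\mathbb R^m$, $t\in\mathbb R$, is strictly stationary and centered, with covariance $\Sigma\succ0$. Actions do not affect it. At time $0$ the team chooses $u\in\mathbb R^d$ and pays

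$$
J(u)=\tfrac12\,\mathbb E\big[(u-x^\star)^\top Q(u-x^\star)\big],\qquad x^\star=K\theta_0,\quad Q\succ0 .
$$

The *regret* of an architecture is the least cost among square-integrable rules that respect its information. We assume $R_\infty=J(0)>0$. The *gain* is one minus the ratio of regret to $R_\infty$.

### 2.2 What each agent has received

An *age matrix* is an array $\tau\in[0,\infty]^{d\times m}$. Action coordinate $i$ may be any square-integrable function of

$$
\mathcal G_i=\sigma\big(\theta_{j,t}:\ t\le-\tau_{ij},\ 1\le j\le m\big).
$$

An infinite age means that the reading never arrives. An agent with a vector action contributes several equal rows. The ages need not come from a graph or obey a triangle inequality. Write $R(\tau)$ for the regret.

A *scope* is a set $N$ of pairs $(i,j)$. The scope available at age $s$ is

$$
N(s)=\{(i,j):\tau_{ij}\le s\}.
$$

Let $0=s_0<\dots<s_p$ be a finite grid containing all finite ages. Set $s_{p+1}=\infty$ and $N_k=N(s_k)$.

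The *snapshot* of scope $N$ and age $s$ gives coordinate $i$ only the values $\theta_{j,-s}$ with $(i,j)\in N$. Neighborhood scopes give the architectures of [1].

We use two fresh benchmarks. Let $F(N,M)$ be the regret for target $M\theta_0$ when ages are zero on $N$ and infinite elsewhere, and write $F(N)=F(N,K)$. Let

$$
L(N)=\min_{H\text{ supported on }N}\ \tfrac12\operatorname{tr}\big[(K-H)^\top Q(K-H)\Sigma\big],
$$

with unique minimizer $H_N$. Thus $F$ permits nonlinear use of undelayed histories, while $L$ permits linear use of a fresh snapshot.

### 2.3 Optimal rules

For any square-integrable target $x$, the optimal rule is the orthogonal projection of $x$ onto the admissible rules in the inner product $\mathbb E[u^\top Qv]$. An admissible $u$ is therefore optimal exactly when

$$
\mathbb E\big[(Q(x-u))_i\mid\mathcal G_i\big]=0\quad\text{for every }i; \tag{2}
$$

see [3] or [1, Appendix A].

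**Lemma 1 (Gaussian and independent problems).**

1. *If the target and observations are centered and jointly Gaussian, regret is the infimum of cost over linear rules that use finitely many observations.*
2. *Let $\mathcal F^0,\dots,\mathcal F^p$ be independent sigma-algebras. Let problem $k$ have an $\mathcal F^k$-measurable target $x^k$ and information $\mathcal G_i^k\subseteq\mathcal F^k$. The regret for target $\sum_kx^k$ and information $\bigvee_k\mathcal G_i^k$ is the sum of the separate regrets.*

*Proof.* For part 1, project $x$ onto the closure of the linear rules. Then $(Q(x-u))_i$ is uncorrelated with the observations of coordinate $i$, hence independent of them. So (2) holds.

For part 2, let $e^k$ be the optimal error in problem $k$. By independence,
$$
\mathbb E\Big[(Qe^k)_i\ \Big|\ \bigvee_l\mathcal G_i^l\Big]=\mathbb E[(Qe^k)_i\mid\mathcal G_i^k]=0 .
$$
The sum of the optimal rules thus satisfies (2). Taking expectations gives $\mathbb Ee^k=0$, so the independent errors are orthogonal and their costs add. ∎

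## 3 How readings of different ages combine

Give reading $j$ a coherence time $T_j\in(0,\infty)$. Put $D_s=\operatorname{diag}(e^{-s/T_j})$ and $D_\infty=0$. Assume that, for every $t$,

$$
(\theta_{t+h}-D_h\theta_t)_{h\ge0}\ \text{ is independent of }\ (\theta_r)_{r\le t}. \tag{3}
$$

This covers Ornstein–Uhlenbeck processes with diagonal drift driven by any centered square-integrable Lévy process. The coordinates of the driving process may be dependent.

**Theorem 1 (Mixed-age composition).** *Under (3), every age matrix satisfies*

$$
R(\tau)=\sum_{k=0}^p\Big[F(N_k,KD_{s_k})-F(N_k,KD_{s_{k+1}})\Big]. \tag{4}
$$

*If all coherence times equal $T$, then*

$$
\boxed{R(\tau)=\int_0^\infty\frac2T\,e^{-2s/T}\,F(N(s))\,ds.} \tag{5}
$$

Equivalently, $R(\tau)=\mathbb E\,F(N(S))$, where $S$ is exponential with mean $T/2$. Both sides optimize over all admissible rules, including nonlinear ones.

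*Proof.* For $k<p$, set $\Delta_k=s_{k+1}-s_k$ and define block $k$ to be the path

$$
\varepsilon^k(h)=\theta_{-s_{k+1}+h}-D_h\theta_{-s_{k+1}},\qquad 0\le h\le\Delta_k .
$$

Block $p$ is $(\theta_t)_{t\le-s_p}$. By (3), each block is independent of all older blocks taken together, so the blocks are mutually independent. Telescoping gives

$$
K\theta_0=\sum_{k<p}KD_{s_k}\varepsilon^k(\Delta_k)+KD_{s_p}\theta_{-s_p}.
$$

Because $D_h$ is diagonal, the history of reading $j$ up to time $-s_l$ determines the $j$th coordinates of blocks $l,\dots,p$, and is determined by them. Hence $\mathcal G_i$ is generated by the $j$th coordinates of the blocks $k$ for which $(i,j)\in N_k$.

Consider a block $\varepsilon$ of length $\Delta$. Let $B(N,\Delta,M)$ be the regret for target $M\varepsilon(\Delta)$ when coordinate $i$ sees the paths $\varepsilon_j$ with $(i,j)\in N$. By stationarity, this does not depend on where the block starts. Lemma 1 gives

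$$
R(\tau)=\sum_{k<p}B(N_k,\Delta_k,KD_{s_k})+F(N_p,KD_{s_p}). \tag{6}
$$

To identify $B$, apply (6) to the undelayed architecture of scope $N$, with target matrix $M$ and grid $\{0,\Delta\}$. This yields

$$
F(N,M)=B(N,\Delta,M)+F(N,MD_\Delta).
$$

Substitution in (6) proves (4). Rescaling rules shows that $F(N,aK)=a^2F(N)$, which gives (5). ∎

The law goes beyond covariances. Suppose the driving process jumps by $(\xi,\xi^2)$ at Poisson times, with independent standard normal marks $\xi$, and is then centered. The two readings are uncorrelated at every lag. Yet the history of the first determines the second, and (5) accounts for this.

### 3.1 Gaussian states and the layered rule

Write $H_k=H_{N_k}$ and $H_{-1}=0$. For a rate $\lambda>0$, define the *layered rule* and its nominal cost by

$$
u^\lambda=\sum_{k=0}^pe^{-\lambda s_k}(H_k-H_{k-1})\theta_{-s_k},\qquad
\bar L_\lambda(\tau)=\int_0^\infty2\lambda e^{-2\lambda s}L(N(s))\,ds. \tag{7}
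$$

The rule is admissible because $H_k-H_{k-1}$ is supported on $N_k$.

**Corollary 1 (One snapshot per age suffices).** *If $\theta$ is Gaussian with $\operatorname{Cov}(\theta_t,\theta_0)=e^{-\lambda|t|}\Sigma$, then $F(N)=L(N)$ and*
$$
R(\tau)=J(u^\lambda)=\bar L_\lambda(\tau).
$$

*Proof.* The matrix $Q(K-H_N)\Sigma$ vanishes on $N$. Thus $(Q(K-H_N)\theta_0)_i$ is uncorrelated with $\theta_{j,t}$ for all $t$ and all $(i,j)\in N$. Gaussianity and (2) give $F(N)=L(N)$. Condition (3) holds with $T=1/\lambda$, so $R(\tau)=\bar L_\lambda(\tau)$. Finally,

$$
K\theta_0-u^\lambda=\sum_{k<p}e^{-\lambda s_k}(K-H_k)\varepsilon^k(\Delta_k)+e^{-\lambda s_p}(K-H_p)\theta_{-s_p}.
$$

The terms are independent, and $\varepsilon^k(\Delta_k)$ has covariance $(1-e^{-2\lambda\Delta_k})\Sigma$. Their costs sum to $\bar L_\lambda(\tau)$. ∎

Ages in $\{s,\infty\}$ recover (1) for these states. If agents keep their local histories and also receive the global history with delay $s$, the regret is $(1-e^{-2\lambda s})R_{\rm loc}$, where $R_{\rm loc}$ is the fresh-local regret. The two normalized regrets compared in [1, Theorem 2] therefore multiply when the views are combined.

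### 3.2 Nonlinear desired actions

In this subsection only, let $x^\star$ be any centered square-integrable function of a Gaussian state $\theta_0$. Its Hermite expansion, written with Wick products, is

$$
x_i^\star=\sum_{n\ge1}\sum_{j_1,\dots,j_n}K^{(n)}_{ij_1\dots j_n}\,{:}\theta_{j_1,0}\cdots\theta_{j_n,0}{:},
$$

where $K^{(n)}$ is symmetric in the indices $j_l$. Define

$$
L_n(N^1,\dots,N^n)=\frac{n!}2\min_H\|K^{(n)}-H\|^2_{Q\otimes\Sigma^{\otimes n}},
$$

where $H_{ij_1\dots j_n}$ must vanish unless $(i,j_l)\in N^l$ for every $l$.

**Proposition 1 (One random age per degree).** *For the state of Corollary 1 and independent exponential variables $S_l$ of rate $2\lambda$,*
$$
R(\tau)=\sum_{n\ge1}\mathbb E\,L_n\big(N(S_1),\dots,N(S_n)\big).
$$

*Proof.* Give functions $h:[0,\infty)\to\mathbb R^m$ the squared norm $\mathbb E[h(S_1)^\top\Sigma h(S_1)]$. The map $\theta_{j,-t}\mapsto e^{\lambda t}\mathbf 1_{[t,\infty)}e_j$ is an isometry. Under it, the observations of coordinate $i$ span the functions with $h_j=0$ on $[0,\tau_{ij})$ for each $j$.

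The Wiener chaos theorem identifies the square-integrable functions of a Gaussian space with the orthogonal sum of its symmetric tensor powers, the $n$th carrying weight $n!$ [6, Chs. 2–4]. A centered admissible rule is therefore a sequence of symmetric kernels $H^{(n)}(t_1,\dots,t_n)$ obeying the support constraint for $N(t_1),\dots,N(t_n)$. Adding a constant cannot help. The target has the constant kernels $K^{(n)}$, so the cost is
$$
\sum_n\frac{n!}2\,\mathbb E\|K^{(n)}-H^{(n)}(S_1,\dots,S_n)\|^2_{Q\otimes\Sigma^{\otimes n}}.
$$
Minimize pointwise. The minimizer is symmetric by uniqueness, takes finitely many values, and has norm at most $\|K^{(n)}\|$. It therefore defines an admissible rule. ∎

### 3.3 Why a conditional mean is not enough

The snapshot law (1) needs only $\mathbb E[\theta_0\mid\theta_{-s}]=e^{-s/T}\theta_{-s}$. That assumption does not imply (5).

Let $(X,Y)$ be uniform on $\{\pm1\}^2$ and redrawn at the jumps of a unit-rate Poisson process. The conditional-mean assumption holds with $T=1$. Take $Q=1$, target $Y_0$, and ages $(0,s)$. By symmetry the history of $X$ has zero gain, so (5) would give regret $(1-e^{-2s})/2$.

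The redraws that flip $X$ and those that do not form independent Poisson processes of rate $1/2$. The best estimate is therefore $e^{-s/2}Y_{-s}$ if $X$ has not flipped since time $-s$, and zero otherwise. The true regret is $(1-e^{-3s/2})/2$.

## 4 When spatial modes change at different rates

Theorem 1 attaches rates to readings. In a diffusion on a graph, rates belong to spatial modes, and each reading mixes several of them. Fresh values then no longer determine delayed values, but they still constrain them.

Throughout this section, rates lie in $[\lambda_-,\lambda_+]\subset(0,\infty)$, and

$$
\kappa=\lambda_+/\lambda_-,\qquad \mu=\sqrt{\lambda_-\lambda_+}.
$$

### 4.1 What can one old snapshot be worth?

**Theorem 2 (Exact range for snapshots).** *Suppose $\mathbb E[\theta_0\mid\theta_{-s}]=e^{-sA}\theta_{-s}$, where $A\Sigma$ is symmetric and the eigenvalues of $A$ lie in $[\lambda_-,\lambda_+]$. Let $g$ and $G$ be the gains of snapshots of one scope at ages $0$ and $s$. Then*

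$$
\boxed{\big|\sqrt G-a\sqrt g\big|\le b,}\qquad
a=\frac{e^{-\lambda_-s}+e^{-\lambda_+s}}2,\quad b=\frac{e^{-\lambda_-s}-e^{-\lambda_+s}}2. \tag{8}
$$

*Every pair $g\in[0,1]$, $G\ge0$ satisfying (8) occurs for a two-dimensional Gaussian state.*

At equal rates $b=0$, and (8) is the composition law (1) under its original conditional-mean assumption.

*Proof.* Let $\Pi$ project onto the rules admissible for the old snapshot, and let $\|\cdot\|$ be the associated norm. Then $\sqrt G=\|\Pi K\theta_0\|/\|K\theta_0\|$. By stationarity, $\sqrt g=\|\Pi K\theta_{-s}\|/\|K\theta_0\|$.

Put $P=e^{-sA}-aI$. The prediction error is orthogonal to every function of $\theta_{-s}$, so
$$
\Pi K\theta_0=a\,\Pi K\theta_{-s}+\Pi KP\theta_{-s}.
$$
The matrix $\Sigma^{-1/2}P\Sigma^{1/2}$ is symmetric with norm at most $b$. Hence $P\Sigma P^\top\preceq b^2\Sigma$ and $\|KP\theta_{-s}\|\le b\|K\theta_0\|$. The triangle inequality gives (8).

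For the converse, take a Gaussian Ornstein–Uhlenbeck process with $\Sigma=I_2$ and symmetric drift $A$ with eigenvalues $\lambda_\pm$. Then $e^{-sA}=aI+bU$, where $U$ can be any reflection of the plane. One agent observes the first coordinate and has $K=(\sqrt g,\sqrt{1-g})$. Its delayed gain satisfies $\sqrt G=|a\sqrt g+b(KU)_1|$, and $(KU)_1$ ranges over $[-1,1]$. ∎

### 4.2 Sharp bounds for every age matrix

Now assume

$$
\operatorname{Cov}(\theta_t,\theta_0)=\sum_\alpha e^{-\lambda_\alpha|t|}\Sigma_\alpha,\qquad \Sigma_\alpha\succeq0,\quad\lambda_\alpha\in[\lambda_-,\lambda_+], \tag{9}
$$

with any finite number of terms. This covariance is generally nonseparable. It includes every reversible Gaussian Ornstein–Uhlenbeck process, and $\theta$ need not be Markov.

**Theorem 3 (Composition with unequal rates).** *Let $\theta$ be Gaussian and satisfy (9). For every $K$, $Q\succ0$, age matrix $\tau$, and scope $N$,*

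$$
\kappa^{-1/2}\,\bar L_\mu(\tau)\le R(\tau)\le\kappa^{1/2}\,\bar L_\mu(\tau), \tag{10}
$$

$$
\boxed{R(\tau)\le J(u^\mu)\le\frac{(1+\kappa)^2}{4\kappa}\,R(\tau),} \tag{11}
$$

$$
F(N)\le L(N)\le\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}\,F(N). \tag{12}
$$

*For each $\kappa$, all the constants are best possible.*

The first bound compares regret with the common-rate law. The second evaluates a rule that uses only $\Sigma$ and one nominal rate. The third limits the value of memory when readings are fresh.

*Proof.* By Lemma 1 it suffices to consider finite linear rules. Such a rule has error $\sum_lE_l\theta_{-t_l}$, and we identify it with the filter $E=(E_l,t_l)$. For a scalar filter $f$, put $\hat f(\zeta)=\sum_lf_le^{-\zeta t_l}$ and

$$
q_\lambda(f)=\sum_{l,l'}f_lf_{l'}e^{-\lambda|t_l-t_{l'}|}
=\int_{\mathbb R}|\hat f(\mathrm i\omega)|^2\frac{\lambda\,d\omega}{\pi(\lambda^2+\omega^2)}.
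$$

The cost is the quadratic form

$$
J(E)=\tfrac12\sum_\alpha\sum_{i,j}q_{\lambda_\alpha}\big((Q^{1/2}E\,\Sigma_\alpha^{1/2})_{ij}\big). \tag{13}
$$

Let $J_0$ be the same form with every rate replaced by $\mu$. It is the cost under the covariance $e^{-\mu|t|}\Sigma$.

*Proof of (10).* The ratio of the spectral weights for $\lambda$ and $\mu$ lies between $\lambda/\mu$ and $\mu/\lambda$. Therefore
$$
\kappa^{-1/2}J_0\le J\le\kappa^{1/2}J_0. \tag{14}
$$
Minimize over admissible rules and apply Corollary 1 to $J_0$.

*Proof of (11).* Let $E$ be the error of $u^\mu$, and let $E+h$ be the error of another admissible finite linear rule. Corollary 1 shows that $E$ and $h$ are $J_0$-orthogonal. We may assume $J(E),J(h)>0$.

Rescale $E$ and $\pm h$ to $J$-unit vectors $x,y$ with $J$-inner product $c\ge0$. Since $J_0(x+y)=J_0(x-y)$, (14) gives $2+2c\le\kappa(2-2c)$. This is Wielandt's inequality $c\le(\kappa-1)/(\kappa+1)$. It follows that
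$$
J(E+h)\ge(1-c^2)J(E)\ge\frac{4\kappa}{(1+\kappa)^2}J(E).
$$
Take the infimum over $h$.

*Proof of (12).* For a scalar filter, set $z(s)=\sum_{t_l\le s}f_le^{-\lambda(s-t_l)}$. Then $q_\lambda(f)=2\lambda\int_0^\infty z^2$ and $\hat f(\mu)=(\lambda+\mu)\int_0^\infty z(s)e^{-\mu s}ds$. Cauchy–Schwarz gives, for any two positive rates,

$$
\hat f(\mu)^2\le\frac{(\lambda+\mu)^2}{4\lambda\mu}\,q_\lambda(f). \tag{15}
$$

For $\lambda\in[\lambda_-,\lambda_+]$, the factor is at most $C=(1+\sqrt\kappa)^2/(4\sqrt\kappa)$.

If $E$ is the error of a rule using histories of scope $N$, then $\hat E(\mu)=K-H$ with $H$ supported on $N$. Apply (15) to each term of (13) and use $\sum_\alpha\Sigma_\alpha=\Sigma$:
$$
L(N)\le\tfrac12\operatorname{tr}\big[\hat E(\mu)^\top Q\hat E(\mu)\Sigma\big]\le C\,J(E).
$$
Taking the infimum gives the upper bound. The lower bound holds because the history contains the snapshot.

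Appendix B proves that the constants are best possible. ∎

### 4.3 A bound that ignores the slowest rate

One might expect that treating every mode as if it were the fastest gives an upper bound on regret. This is false, but it fails by less than 21 percent.

**Theorem 4 (Fastest-rate bound).** *Under (9), without Gaussianity, every age matrix satisfies*

$$
\boxed{R(\tau)\le J(u^{\lambda_+})\le(1+e^{-\pi/2})\,\bar L_{\lambda_+}(\tau).} \tag{16}
$$

*The factor $1+e^{-\pi/2}<1.21$ in the bound on $R(\tau)$ cannot be replaced by $1$, even for Gaussian states.*

*Proof.* Choose time units with $\lambda_+=1$, and put $Z(s)=e^{-s}(K-H_{N(s)})$. By (7), the error of $u^1$ satisfies $\hat E(\zeta)=(1+\zeta)\hat Z(\zeta)$, where $\hat Z$ is the Laplace transform.

Fix a mode with rate $\nu=\lambda_\alpha\le1$. Let $f$ and $z$ be corresponding entries of $Q^{1/2}E\Sigma_\alpha^{1/2}$ and $Q^{1/2}Z\Sigma_\alpha^{1/2}$. Write $1+\omega^2=(\nu^2+\omega^2)+(1-\nu^2)$. Plancherel's theorem gives

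$$
q_\nu(f)=2\nu\int_0^\infty z^2+(1-\nu^2)\int_0^\infty\!\!\int_0^\infty z(s)z(t)e^{-\nu|s-t|}\,ds\,dt .
$$

Let $\beta(s)=\max\{1,e^{s-\pi/4}\}$. Lemma 2 in Appendix A bounds the double integral by $\frac2{1+\nu}\int\beta z^2$. Since $\beta\ge1$, we obtain $q_\nu(f)\le2\int\beta z^2$.

The weight $\beta$ is the same for every mode. Summing in (13) therefore gives
$$
J(u^1)\le\mathbb E\big[\beta(S)L(N(S))\big],
$$
where $S$ is exponential with rate $2$. The function $\beta$ is nondecreasing and $L(N(\cdot))$ is nonincreasing. By Chebyshev's association inequality, the right side is at most $\mathbb E\beta(S)\cdot\bar L_1(\tau)$. Finally,
$$
\mathbb E\beta(S)=(1-e^{-\pi/2})+2e^{-\pi/2}=1+e^{-\pi/2}.
$$
Appendix B gives an example with $R(\tau)>\bar L_1(\tau)$. ∎

## 5 Choosing between snapshots and mixed ages

Let $\tau$ now record the least delays the network permits. Every feasible architecture uses part of the information $\mathcal G_i$, so $R(\tau)$ is the least regret of any of them.

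### 5.1 How much does one timestamp give up?

Let $G_{\rm all}=1-R(\tau)/R_\infty$. Let $G_{\rm sync}$ be the largest gain of a snapshot of age $s$ and scope $N(s)$, over all $s\ge0$.

**Theorem 5 (Cost of synchronization).** *For the Gaussian common-rate state of Corollary 1,*

$$
G_{\rm sync}\le G_{\rm all}\le G_{\rm sync}\Big(1+\log\frac1{G_{\rm sync}}\Big), \tag{17}
$$

*where the right side is zero if $G_{\rm sync}=0$. The upper bound is best possible at every value of $G_{\rm sync}$.*

*Proof.* The first inequality holds because snapshots are feasible. Put $g(s)=1-L(N(s))/R_\infty$ and $\gamma=G_{\rm sync}$. By (1), $\gamma=\max_se^{-2\lambda s}g(s)$. By Corollary 1, $G_{\rm all}=\mathbb E\,g(S)$, where $U=e^{-2\lambda S}$ is uniform on $(0,1)$. Integrating $g(S)\le\min\{1,\gamma/U\}$ proves (17).

For sharpness, take one agent and independent unit-variance readings of ages $s_k$. Target weights $\sqrt{g_k-g_{k-1}}$, with $g_{-1}=0$, realize any step function with values $0\le g_0\le\dots\le g_p=1$. Choose $g_k=\gamma e^{2\lambda s_k}$ on increasingly fine grids of $[0,\log(1/\gamma)/(2\lambda)]$. ∎

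### 5.2 The full information cone on a line

The canonical field of [1] is centered and Gaussian, with

$$
\mathbb E[\theta(y,t)\theta(y',t')]=\sigma^2e^{-|y-y'|/\ell_s}e^{-|t-t'|/T}.
$$

The agent at the origin tracks $x^\star=\int w(y)\theta(y,0)\,dy$ under uncoupled squared loss. Information travels at speed $v$. A snapshot of radius $r$ has age $r/v$, and the *cone* of all available readings is $\{\theta(y,-s):|y|\le vs\}$.

In [1] the kernel is $w(y)=e^{-|y|/\ell_c}/(2\ell_c)$. We allow any even integrable $w\ge0$ that has positive integral and is nonincreasing on $(0,\infty)$. Define

$$
\psi(y)=\int_0^\infty w(y+h)e^{-h/\ell_s}\,dh,\qquad V(r)=\ell_s\psi(0)^2+\int_0^r\psi(y)^2\,dy .
$$

**Theorem 6 (Cone and snapshot on the line).** *For every such kernel, the following hold.*

1. *The cone has normalized regret*
$$
\frac{R_{\rm cone}}{R_\infty}=\frac1{V(\infty)}\int_0^\infty\psi(y)^2\big(1-e^{-2y/(vT)}\big)\,dy .
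$$
*For the exponential kernel,*
$$
\boxed{\frac{R_{\rm cone}}{R_\infty}=\frac{\ell_c}{\ell_c+2\ell_s}\cdot\frac{\ell_c}{\ell_c+vT}.} \tag{18}
$$

2. *The optimal snapshot radius $r^\star$ is unique. It is positive exactly when $vT>2\ell_s$, and then solves $2V(r^\star)=vT\psi(r^\star)^2$.*

3. *The snapshot of radius $vT/2$ has at least $1/e$ of the cone's gain.*

*Over exponential kernels and model parameters, the constant $1/e$ is best possible even at radius $r^\star$, and the ratio of the best snapshot regret to $R_{\rm cone}$ is unbounded.*

*Proof.* At a fixed time, the two halves of the field are Ornstein–Uhlenbeck processes in $|y|$. They start from $\theta(0,0)$ and are driven by Brownian motions $B^\pm$ independent of it and of each other. Integration against $w$ gives

$$
x^\star=2\psi(0)\theta(0,0)+\sigma\sqrt{2/\ell_s}\,\sum_\pm\int_0^\infty\psi\,dB^\pm .
$$

A fresh interval of radius $r$ reveals exactly $\theta(0,0)$ and both motions up to $r$. It explains variance $4\sigma^2V(r)/\ell_s$, so its gain is $g(r)=V(r)/V(\infty)$. By separability, the residual is also independent of earlier values in the interval. The function $\psi$ is continuous and decreases to zero, so $g$ is concave.

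*Part 1.* The proof of Theorem 1 applies to this field whenever there are finitely many distinct ages, since it does not use the number of readings. Round the ages $|y|/v$ up, and separately down, to the grid $\{0,h,\dots,nh,\infty\}$. The two resulting regrets bracket $R_{\rm cone}$. By (5) and dominated convergence, both tend to $R_\infty\,\mathbb E[1-g(vS)]$ as $h\to0$ and $nh\to\infty$. Fubini's theorem gives the stated integral. For the exponential kernel, $\psi(y)=\psi(0)e^{-y/\ell_c}$, which gives (18).

*Part 2.* The snapshot gain is $e^{-2r/(vT)}g(r)$. Its derivative has the sign of $vT\psi(r)^2-2V(r)$. This expression decreases strictly while $\psi>0$. It is negative where $\psi=0$ and for all large $r$. At zero it equals $\psi(0)^2(vT-2\ell_s)$.

*Part 3.* Jensen's inequality gives $\mathbb E\,g(vS)\le g(vT/2)$. The snapshot of radius $vT/2$ has gain $e^{-1}g(vT/2)$.

Finally, for the exponential kernel and $vT>2\ell_s$, part 2 gives the best snapshot gain

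$$
\frac{vT}{\ell_c+vT}\left(\frac{\ell_c+2\ell_s}{\ell_c+vT}\right)^{\ell_c/(vT)}. \tag{19}
$$

Put $c=2\ell_s/(vT)$. As $\ell_c\to\infty$, the ratio of the cone's gain to (19) tends to $(1+c)e^{1-c}$, which approaches $e$ as $c\to0$. If instead $vT\to\infty$ with both lengths fixed, the best normalized snapshot regret is asymptotic to $(\ell_c/vT)\log(vT/\ell_c)$. Its ratio to (18) is asymptotic to $(1+2\ell_s/\ell_c)\log(vT/\ell_c)$. ∎

## 6 Numerical Illustrations

### 6.1 How large is the saving from mixed ages?

The table evaluates (18) and (19) at the three settings of [1, Fig. 4], without the radius cap used there. Here $\eta_0=\ell_c/(\ell_c+2\ell_s)$, and regrets are divided by $R_\infty$.

| $\eta_0$ | $vT/\ell_c$ | Best snapshot | Cone | Ratio |
|---|---|---|---|---|
| 0.25 | 0.2 | 0.250 | 0.208 | 1.2 |
| 0.7 | 4 | 0.415 | 0.140 | 3.0 |
| 0.9 | 100 | 0.0536 | 0.0089 | 6.0 |

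### 6.2 How accurately must the rates be known?

The next table evaluates the constants of Theorem 3. With a twofold spread of rates, the common-rate prediction of regret can be off by a factor of 1.41. The layered rule still costs at most 12.5 percent more than the optimum.

| $\kappa$ | Predicted regret (10) | Layered rule (11) | Fresh snapshot versus history (12) |
|---|---|---|---|
| 2 | 1.414 | 1.125 | 1.030 |
| 4 | 2.000 | 1.563 | 1.125 |
| 10 | 3.162 | 3.025 | 1.370 |

## 7 Related Work

### 7.1 Static Teams and Delayed Information

The closest work is [1], together with the delayed-information analysis of Marschak and Radner [2]. The cost model, the snapshot law, the line model, and the optimal radius for the exponential kernel come from those sources. Afshari and Mahajan [7] compute team-optimal filters for discrete-time linear Gaussian systems with delayed sharing, by separating common from local information. Our results express or bound regret through fresh-view values. Theorems 1, 2, and 4 do not assume Gaussian states.

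### 7.2 Decentralized Control with Delays

Lamperski and Lessard [4] partition a noise history according to which controllers know it and solve the resulting independent problems. They allow controlled dynamics but need Gaussian noise that is independent across nodes. Theorem 1 cuts the history only in time, so it permits spatial dependence, and it identifies each block's cost through fresh regrets. Lamperski and Doyle [8] solve $H_2$ problems with quadratically invariant delay patterns. Ballotta, Jovanović, and Schenato [9] show that delay growing with scope can favor sparse feedback.

### 7.3 Age of Information for Correlated Sources

Ramakanth, Tripathi, and Modiano [10] bound the monitoring error for correlated Wiener sources between weighted sums of ages. Li and Uysal [11] and the preprint [12] study sampling, scheduling, and fusion for such sources, the latter including the role of receiver memory. These works have a single receiver. For one Gaussian receiver, Corollary 1 is an innovations calculation of the same kind, and we claim no novelty for that special case.

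### 7.4 Prediction under a Misspecified Model

The Kantorovich-type factor in (11) is classical for projection in a wrong inner product [5]. Here it is applied to coupled teams and shown to be sharp for the layered rule. Inequality (15) is the point-evaluation bound for a Hardy space. We use it to replace a rule with memory by a memoryless rule of the same scope. The logarithm and the factor $e$ in Section 5 parallel familiar comparisons of posted-price revenue with welfare; see [13] for the factor $e$.

## 8 Discussion and Conclusions

**What the results show.** For Gaussian states with one coherence time, the fresh omission curve that selects a radius in [1] also determines the least regret of any feasible architecture. Choosing a snapshot uses one point of that curve. Using everything received averages the whole curve, and the layered rule attains the average.

**Scope and limitations.** Costs are quadratic, actions are unconstrained, and the environment is exogenous. Theorem 1 assumes more about time dependence than (1), and Section 3.3 shows that some additional assumption is necessary. For rates attached to spatial modes we obtain bounds rather than an identity. These bounds assume reversible covariances and do not cover oscillation or transport. We have not determined the best constant in Theorem 4; it lies in $(1,1+e^{-\pi/2}]$.

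**Design implication.** In the Gaussian common-rate model, an agent should act on its freshest view and add one discounted correction for each wider, older view. Theorems 3 and 4 bound the cost of that design when the modes have unequal rates.

## References

[1] S. Moeller and B. Krishnamachari, "A theory of information architecture for networked decisions: Freshness, locality, and coordination," arXiv:2609.06351, 2026.

[2] J. Marschak and R. Radner, *Economic Theory of Teams*. Yale University Press, 1972.

[3] R. Radner, "Team decision problems," *Ann. Math. Statist.*, vol. 33, 1962.

[4] A. Lamperski and L. Lessard, "Optimal decentralized state-feedback control with sparsity and delays," *Automatica*, vol. 58, 2015; arXiv:1306.0036.

[5] W. S. Cleveland, "Projection with the wrong inner product and its application to regression with correlated errors and linear filtering of time series," *Ann. Math. Statist.*, vol. 42, 1971.

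[6] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[7] M. Afshari and A. Mahajan, "Multi-agent estimation and filtering for minimizing team mean-squared error," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[8] A. Lamperski and J. C. Doyle, "The $H_2$ control problem for quadratically invariant systems with delays," arXiv:1312.7724.

[9] L. Ballotta, M. R. Jovanović, and L. Schenato, "Can decentralized control outperform centralized? The role of communication latency," *IEEE Trans. Control Netw. Syst.*, vol. 10, 2023.

[10] R. V. Ramakanth, V. Tripathi, and E. Modiano, "Monitoring correlated sources: AoI-based scheduling is nearly optimal," arXiv:2312.16813.

[11] A. Li and E. Uysal, "Optimal sampling and scheduling for remote fusion estimation of correlated Wiener processes," arXiv:2510.22288.

[12] "Remote fusion estimation of correlated Wiener processes: Age versus memory," arXiv:2612.44280.

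[13] P. Dhangwatnotai, T. Roughgarden, and Q. Yan, "Revenue maximization with a single sample," *Games Econ. Behav.*, vol. 91, 2015.

## Appendix A. A weighted inequality for all slower rates

**Lemma 2.** *Let $0<\nu\le1$ and $\beta(s)=\max\{1,e^{s-\pi/4}\}$. Every bounded, piecewise continuous, exponentially decaying $z$ on $[0,\infty)$ satisfies*
$$
\int_0^\infty\!\!\int_0^\infty z(s)z(t)e^{-\nu|s-t|}\,ds\,dt\le\frac2{1+\nu}\int_0^\infty\beta z^2 .
$$

*Proof.* Put $y(s)=\int_0^\infty e^{-\nu|s-t|}z(t)\,dt$, so that the left side is $I=\int zy$. We have $-y''+\nu^2y=2\nu z$ almost everywhere and $y'(0)=\nu y(0)$. Both $y$ and $y'$ decay exponentially. Integration by parts gives

$$
2\nu I=\nu y(0)^2+\int_0^\infty(y'^2+\nu^2y^2). \tag{A.1}
$$

We use the classical Riccati substitution, with the bounded continuous function

$$
\varphi(s)=\begin{cases}\sqrt\nu\,\tan\!\big(\sqrt\nu(\pi/4-s)\big),&s\le\pi/4,\\[2pt]-\nu\big(1-1/\beta(s)\big),&s\ge\pi/4.\end{cases}
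$$

Convexity of the tangent on $[0,\pi/4]$ gives $\varphi(0)\le\nu$. On the first interval, $\varphi'+\varphi^2=-\nu$. On the second, $\varphi'=-\nu/\beta$ and $\varphi^2\le\nu^2(1-1/\beta)$. On both intervals, therefore,

$$
\varphi'+\varphi^2\le\nu^2-\nu(1+\nu)/\beta .
$$

Expanding $\int(y'-\varphi y)^2\ge0$ and integrating by parts yields
$$
\int y'^2\ge-\varphi(0)y(0)^2-\int(\varphi'+\varphi^2)y^2 .
$$
Substitution in (A.1) gives $2I\ge(1+\nu)\int y^2/\beta$. By Cauchy–Schwarz,
$$
I^2\le\int\beta z^2\int\frac{y^2}\beta\le\frac{2I}{1+\nu}\int\beta z^2 .
$$
Since $I\ge0$, the lemma follows. ∎

## Appendix B. Extremal examples

Each example has one action and $Q=1$. The processes $\xi_1,\xi_2$ are independent unit-variance Gaussian Ornstein–Uhlenbeck processes.

**The constants in (10).** Track one process of rate $\lambda$, observed with age $\delta$. Then
$$
\frac{R}{\bar L_\mu}=\frac{1-e^{-2\lambda\delta}}{1-e^{-2\mu\delta}}\longrightarrow\frac\lambda\mu\qquad(\delta\to0).
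$$
Taking $\lambda=\lambda_\pm$ gives $\kappa^{\pm1/2}$.

**The constant in (11).** Give $\xi_1,\xi_2$ the rates $\lambda_-,\lambda_+$. Set
$$
\theta_1=(\xi_1+\xi_2)/\sqrt2,\qquad\theta_2=(\xi_2-\xi_1)/\sqrt2,
$$
so that $\Sigma=I$. Take target $\theta_{2,0}$ and ages $(0,\delta)$. The layered rule is $e^{-\mu\delta}\theta_{2,-\delta}$, with error variance $(\lambda_-+\lambda_+)\delta+o(\delta)$.

Over $[-\delta,0]$, the increments of $\theta_1$ and $\theta_2$ each have variance $(\lambda_-+\lambda_+)\delta+o(\delta)$. Their correlation tends to $c=(\kappa-1)/(\kappa+1)$. The admissible rule $\theta_{2,-\delta}+c(\theta_{1,0}-\theta_{1,-\delta})$ thus has error variance $(1-c^2)(\lambda_-+\lambda_+)\delta+o(\delta)$. The ratio of the two costs tends to $(1+\kappa)^2/(4\kappa)$.

**The constant in (12).** Keep the same state and target, and observe only $\theta_1$. Then $L(N)=1/2$. Consider
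$$
Y=\theta_{1,0}-2\mu\int_0^\infty e^{-\mu s}\theta_{1,-s}\,ds .
$$
Its transfer function $(\zeta-\mu)/(\zeta+\mu)$ has modulus one on the imaginary axis, so $\operatorname{Var}Y=1$. Also,
$$
\operatorname{Cov}(Y,\theta_{2,0})=\frac12\left(\frac{\lambda_+-\mu}{\lambda_++\mu}-\frac{\lambda_--\mu}{\lambda_-+\mu}\right)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$
Regression on $Y$ has cost $\frac12\cdot4\sqrt\kappa/(1+\sqrt\kappa)^2$, so the upper bound in (12) is attained. The lower bounds in (11) and (12) are attained when every rate equals $\mu$.

**The factor in (16) cannot be one.** Give $\xi_1,\xi_2$ the rates $1$ and $\nu<1$. Let $\theta_1=\xi_1+\epsilon\xi_2$ and $\theta_2=\xi_1-\xi_2$, with $\epsilon>0$. Take target $\theta_{2,0}$ and ages $(s,\infty)$, with $s>0$. The value $\bar L_1$ corresponds to an explained variance of

$$
e^{-2s}\frac{(1-\epsilon)^2}{1+\epsilon^2}=e^{-2s}-2\epsilon e^{-2s}+O(\epsilon^2). \tag{B.1}
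$$

A nonzero finite filter $f$ applied to $\theta_1$ at ages $t_l\ge s$ explains variance at most $(\hat f(1)-\epsilon\hat f(\nu))^2/q_1(f)$. Put $X_f=\sum_lf_l\xi_{1,-t_l}$. Its variance is $q_1(f)$, and $\hat f(1)=\mathbb E[X_f\,e^{-s}\xi_{1,-s}]$.

By (15) and the Riesz representation theorem, there is a square-integrable $W$, not depending on $f$ or $\epsilon$, with $\hat f(\nu)=\mathbb E[X_fW]$. In particular, $\mathbb E[\xi_{1,-s}W]=e^{-\nu s}$. By Cauchy–Schwarz and Lemma 1, the optimal explained variance is at most

$$
\mathbb E\big(e^{-s}\xi_{1,-s}-\epsilon W\big)^2=e^{-2s}-2\epsilon e^{-(1+\nu)s}+O(\epsilon^2).
$$

For small $\epsilon$ this is less than (B.1). Hence $R(\tau)>\bar L_1(\tau)$.
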